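\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ku}{\kappa_{\mathrm u}}
\newcommand{\Kord}{K_{\mathrm{ord}}}

\title{Correcting Enriched Rollouts at the Price\\ of Their Largest Token Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hints make rewarding rollouts easier to find in reinforcement learning, but
they bias the policy gradient. Importance weights remove the bias at a variance
governed by the \emph{product} of the token-level probability ratios. Kim and
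Barke use sequential Monte Carlo (SMC) to replace this product by a \emph{sum},
assuming bounded token variances, a favorable particle order, and a population
that grows with the response length. We replace the sum by a \emph{maximum}.
With an expected budget of $N$ enriched responses, we obtain an exactly
unbiased gradient with variance $O(H^2\kappa/N)$, where $H$ bounds the
contribution of one response and $\kappa$ is the expected largest token ratio
in a response. This holds for arbitrary policies with common support, and needs
no tuning once $N\ge64\kappa$. Under the earlier variance assumption $\kappa$
is at most linear in the length, and any higher moment makes it sublinear. In
those settings the budget can also be enforced on every run. We prove a
matching lower bound for every finitely supported law of the token ratio.
We also show that unbiased correctors with nonnegative weights, including SMC,
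pay linearly in the length for every nonconstant law, so the improvement
requires signed weights.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A language model trained with verifiable rewards learns little from problems
that it almost never solves. One remedy is to generate from an \emph{enriched}
policy $q$, such as the same model shown a hint, while training the base policy
$\pi=\pi_\theta$. The quantity to be estimated is still
\begin{equation}
 g=\E_{x\sim\pi}[f(x)],\qquad f(x)=R(x)\nabla_\theta\log\pi_\theta(x),
\end{equation}
where $R$ is the reward. Weighting an enriched response by $\pi(x)/q(x)$ gives
the right mean. However, if a response has $l$ tokens and each token ratio has
variance $v$, this weight has second moment $(1+v)^l$.

\citet[Section~3 and Appendix~B.2]{kim} address this with an SMC corrector
that runs $N$ particles and therefore draws $Nl$ tokens from $q$. Assuming
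$\norm f\le H$, they prove that it is unbiased and that
\begin{equation}
 \E\norm{\hat g_{\mathrm{SMC}}-g}^2\le
 \frac{\rho^2H^2l}{N}\Big(\frac{1+v}{\tau}+\Kord\Big)
 \exp\Big[\frac lN\Big(\frac{\rho^2v}{\tau}+\frac{\Kord(\rho-1)^2}{4}\Big)\Big].
 \label{eq:source}
\end{equation}
Here $v$ bounds the ratio variance at every prefix, $\tau\le1$ is the
resampling threshold, $\rho\ge1$ bounds the spread of an auxiliary guidance
weight, and $\Kord$ comes from an assumption on the order of the particles.
The bound is linear in $l$ while $N$ is at least of order $l$, and exponential
afterwards. Changing the resampling rule can remove the order assumption, but
it leaves this dependence on $l$ in place. We therefore ask:
\begin{center}
\textit{How much variance must an unbiased correction pay for the length of a
response?}
\end{center}

Our answer is expressed through the expected largest token ratio,
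\begin{equation}
 \kappa=\E_{x\sim\pi}\Big[\max_{1\le t\le l}
 \frac{\pi(x_t\mid x_{1:t-1})}{q(x_t\mid x_{1:t-1})}\Big].
 \label{eq:kappa}
\end{equation}
Under the variance assumption behind \eqref{eq:source}, $\kappa\le2+lv$. If
the token ratios have bounded $p$-th moments with $p>2$, then
$\kappa=O(l^{1/(p-1)})$, and if they are bounded, then $\kappa=O(1)$
(Section~\ref{sec:setting}).

Our main result is an unbiased corrector with variance $O(H^2\kappa/N)$ that
draws at most $Nl$ tokens from $q$ in expectation (Theorem~\ref{thm:main}). Of
the quantitative assumptions behind \eqref{eq:source}, it keeps only the bound
$H$, and it has no exponential factor. A second corrector never exceeds $Nl$
draws, and attains the three rates above once $N$ exceeds a constant multiple
of the rate (Theorem~\ref{thm:fixed}).

We then show that these results are optimal up to constants
(Theorem~\ref{thm:lower}). When the token ratio has the same law at all
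prefixes, no unbiased corrector beats $H^2\kappa/N$, whatever that law is.
Correctors with nonnegative weights cannot beat $H^2lv/N$, so no sharper
analysis of SMC could give our bound. The paper is theoretical. Our constants
are explicit but not optimized, and we report no training runs.

\section{How Token Ratios Determine the Cost of Correction}
\label{sec:setting}

\textbf{Setting and notation.}
We use the setting of \citet{kim}. The problem and the parameters are fixed,
the vocabulary is finite, and responses are padded to length $l$. The policies
have common support, and we consider only prefixes in that support. A prefix
is \emph{complete} if it has length $l$. We write
\[
 \omega(a\mid s)=\frac{\pi(a\mid s)}{q(a\mid s)},\qquad
 \omega^*(x)=\max_t\omega(x_t\mid x_{1:t-1}),\qquad \kappa=\E_\pi[\omega^*].
\]
We assume $\norm{f(x)}\le H$ for every response. Our upper bounds use no other
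property of $f$.

A \emph{corrector} is a randomized algorithm that accesses an instance through
\emph{draws}. In a draw it names an incomplete prefix $s$, which must be empty
or the product of an earlier draw. A fresh token $a\sim q(\cdot\mid s)$ is
sampled, producing $sa$. The corrector learns $a$ and $\omega(a\mid s)$, and
also $f(sa)$ if $sa$ is complete. After $T$ draws it returns $\hat g$. It is
\emph{unbiased} if $\E[\hat g]=g$ on every instance, and then we write
$\Var(\hat g)=\E\norm{\hat g-g}^2$. Standard importance weighting and the SMC
corrector, with any fixed guidance weight, are unbiased correctors with $T=Nl$.

\medskip\noindent
\textbf{Measuring mismatch by the largest ratio.}
The quantity $\kappa$ is an average over responses. For a budget that holds on
every run we also need a version that is uniform over responses. Put
\[
 \lambda_K(s)=\E_{a\sim\pi(\cdot\mid s)}\big[(\omega(a\mid s)-K)_+\big],
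 \qquad
 \Lambda_K=\max_x\sum_{t=0}^{l-1}\lambda_K(x_{1:t}),
\]
and let $\ku$ be the least positive integer $K$ with $\Lambda_K\le K/8$. Every
larger $K$ satisfies this inequality too. Appendix~\ref{app:kappa} proves the
following estimates.

\begin{proposition}
\label{prop:kappa}
Always $1\le\kappa\le\frac98\ku$. Each hypothesis below is imposed at every
incomplete prefix $s$, on $\omega=\omega(a\mid s)$ with $a\sim q(\cdot\mid s)$.
\begin{enumerate}
\item[(i)] If $\Var(\omega)\le v$, then $\kappa\le2+lv$ and
 $\ku\le\max(2,\lceil8lv\rceil)$.
\item[(ii)] If $\E[\omega^p]\le M$ for some $p\ge2$, then
 $\ku\le\lceil(8lM)^{1/(p-1)}\rceil$.
\item[(iii)] If $\omega\le M$, then $\kappa\le M$ and $\ku\le\lceil M\rceil$.
\item[(iv)] If the law of $\omega$ does not depend on $s$, then
 $\ku\le\lceil16\kappa\rceil$.
\end{enumerate}
\end{proposition}

For instance, a third moment gives $\ku=O(\sqrt l)$. If the ratios have at most
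log-normal moments, $\E[\omega^p]\le e^{\sigma^2p(p-1)/2}$ for all $p\ge2$ and
a fixed $\sigma$, then taking $p=1+\sqrt{\log(8l)}$ gives
$\ku\le e^{O(\sqrt{\log l})}$ as $l\to\infty$. The bound \eqref{eq:source} is
at least $H^2l/N$ in all of these cases.

\section{Correcting Enriched Rollouts with Signed Weights}
\label{sec:correct}

Suppose that a number $K$ were known to bound every token ratio. Rejection
sampling would then turn $K$ enriched tokens, on average, into one base-policy
token, and no weight would accumulate. The difficulty is that the largest ratio
over the whole prefix tree is unknown and may be far greater than $\kappa$. A
smaller $K$ introduces bias, and the tokens responsible for the bias are those
that $q$ rarely proposes. Both of our correctors use a small $K$ and repair the
bias with weights that can be negative.

\subsection{Reducing Gradient Variance via Nested Rejection Passes}
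\label{sec:nested}

\begin{theorem}[Variance governed by the largest ratio]
\label{thm:main}
Let $l,N\ge1$.
\begin{enumerate}
\item[(a)] There is an unbiased corrector, given only $l$ and $N$, such that on
every instance
\[
 \Var(\hat g)\le500\,\frac{H^2\kappa}{N},\qquad
 \E[T]\le l\Big(\frac N2+4\sqrt{\kappa N}\Big).
\]
In particular $\E[T]\le Nl$ whenever $N\ge64\kappa$.
\item[(b)] For every $\bar\kappa\ge1$ there is an unbiased corrector such that
on every instance with $\kappa\le\bar\kappa$,
\[
 \Var(\hat g)\le96\,\frac{H^2\bar\kappa}{N},\qquad \E[T]\le Nl.
\]
\end{enumerate}
\end{theorem}

With only the token variance bound of \citet{kim}, part (b) gives
$96H^2(2+lv)/N$, which is additive in the length for all $N$ and $l$.

The corrector combines \emph{rounds}. A round has a scale $K>0$ and runs
coupled rejection samplers at the thresholds $K_j=2^jK$, $j\ge0$. We set
$K_{-1}=0$. The \emph{level} of token $a$ at prefix $s$ is the least $k\ge0$
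with $\omega(a\mid s)\le K_k$.

\medskip\noindent
\textbf{Ticks and arrows.}
For each incomplete prefix $s$ and each \emph{layer} $i\ge0$, take an
independent Poisson process of \emph{ticks} on $[0,\infty)$ with rate
$K_i-K_{i-1}$. Each tick independently carries a token $a\sim q(\cdot\mid s)$
and a uniform $U\in[0,1]$. If that token has level $k$, the tick is an
\emph{arrow} from $s$ to $sa$, of level $k$ and layer $i$, when
\begin{equation}
 i\le k\qquad\text{and}\qquad U\le\omega(a\mid s)/K_k.
 \label{eq:arrow}
\end{equation}
A tick's token is drawn only when the tick is first examined, and is stored
afterwards.

\medskip\noindent
\textbf{Passes.}
Pass $j$ builds a path $X^j(t)$, $0\le t\le l$, from the empty prefix. It
examines, in time order, the ticks of layers $0,\dots,j$ at its current prefix,
and it follows every arrow of level at most $j$. By \eqref{eq:arrow}, all such
arrows lie in the examined layers. Let $Y_j=f(X^j(l))$ if $X^j(l)$ is complete,
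and $Y_j=0$ otherwise. We say that $X^j$ \emph{meets} an arrow from $s$ at time
$t\le l$ if $X^j(t-)=s$, whether or not the arrow is examined. Two kinds of
examined arrows control the round.
\begin{itemize}
\item An \emph{alarm} of pass $j$ is an arrow met by $X^j$ with level $>j$ and
 layer $\le j$.
\item For $j\ge1$, the \emph{leader} of pass $j$ is the earliest arrow met by
 $X^j$ with level $\ge j$ and layer $\le j$, if there is one.
\end{itemize}

\noindent
\textbf{One round.}
Run pass $0$, set $j=0$, and repeat the following steps.
\begin{enumerate}
\item If pass $j$ has no alarm, stop with $J=j$.
\item Otherwise run pass $j+1$. If it has a leader of layer at most $j$,
 increase $j$ by one. If not, stop with $J=j$.
\end{enumerate}
Let $c_l$ be the probability that a sum of $l$ independent unit exponentials is
at most $l$. The round returns
\begin{equation}
 Z=\frac1{c_l}\Big(Y_0+\sum_{j=1}^J2^j(Y_j-Y_{j-1})\Big)
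  =\frac1{c_l}\Big(2^JY_J-\sum_{j<J}2^jY_j\Big).
 \label{eq:Z}
\end{equation}

The layer of the leader acts as a fair coin. As a result, whenever the paths
$X^j$ and $X^{j-1}$ differ, the round includes their difference with
conditional probability exactly $2^{-j}$. At the same time, the coin can
succeed only if the preceding, cheaper pass raised an alarm. The round
therefore never runs an expensive pass without having seen a ratio above its
current threshold. Appendix~\ref{app:signed} makes this precise and proves the
following.

\begin{lemma}
\label{lem:round}
Let $L$ be the index of the last pass run in a round of scale $K$, and let
$T_{\mathrm{rd}}$ be the number of draws in the round. Then $\E[Z]=g$, and
\[
 \E\norm Z^2\le4H^2\Big(1+\frac{12\kappa}K\Big),\qquad
 \E[K_L^2]\le K^2+6\kappa K,\qquad
 \E[T_{\mathrm{rd}}]\le l\min\{K+2\kappa,\ 2\E[K_L]\}.
\]
\end{lemma}

With $K$ of order $\kappa$, a round costs $O(l\kappa)$ draws and has variance
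$O(H^2)$, which leads to part (b) of the theorem. For part (a), each round
starts from half of the highest threshold used in the previous round.

\subsection{Meeting a Fixed Token Budget}
\label{sec:fixed}

The SMC corrector has a deterministic cost. We can match this feature when the
tails of the ratios are controlled uniformly over responses.

\begin{theorem}[Fixed budget]
\label{thm:fixed}
For all positive integers $l,N,K$ there is an unbiased corrector with $T\le Nl$
on every run and with the following properties. If $K\ge\ku$ and $N\ge3K$, then
\[
 \Var(\hat g)\le24\,\frac{H^2K}{N}.
\]
If $N<3K$ and every token ratio has variance at most $v$, then
$\Var(\hat g)\le H^2(1+v/N)^l$.
\end{theorem}

Under the variance bound alone, the choice $K=\max(2,\lceil8lv\rceil)$ gives
$\Var(\hat g)\le24H^2(2+8lv)e^{lv/N}/N$ for every $N$. This is never more than
an absolute constant times \eqref{eq:source}, and it involves none of $\rho$,
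$\tau$ and $\Kord$. Under a $p$-th moment bound, both the variance factor and
the required $N$ fall from order $l$ to order $l^{1/(p-1)}$.

A \emph{run} of this corrector holds one prefix $s$, initially empty, and one
weight $W$, initially $1$. It returns $Wf(s)$ as soon as $s$ is complete.
\begin{enumerate}
\item For at most $2Kl$ steps, draw $a\sim q(\cdot\mid s)$ and put
 $z=\omega(a\mid s)/K$ and $\gamma=z+|1-z|$. With probability $z/\gamma$,
 append $a$ and multiply $W$ by $\gamma$. Otherwise keep $s$ and multiply $W$
 by $\gamma\operatorname{sign}(1-z)$.
\item For each token still missing, make $K$ draws at $s$, append one of them
 with probability proportional to its ratio, and multiply $W$ by the average of
 the $K$ ratios.
\end{enumerate}
The first phase is the signed rejection rule of \citet{carter}, applied to
tokens. It is ordinary rejection sampling when $z\le1$. A run makes at most
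$3Kl$ draws, and we average $\lfloor N/(3K)\rfloor$ independent runs. If
$N<3K$, we instead run the second phase alone, once, with $N$ draws per token.
Appendix~\ref{app:fixed} proves the theorem.

\subsection{Keeping the Enriched Batch}

Enrichment is useful because its rollouts often succeed, and our correctors can
be used without giving these rollouts up. We use the truncation and bias
correction split of \citet{acer}. Write $w=\pi/q$ for the response-level weight,
fix $c>0$, and set $f_c=(1-c/w)_+f$ and $H_c=\max_x\norm{f_c(x)}\le H$. Then
\[
 g=\E_q[\min(w,c)f]+\E_\pi[f_c].
\]
Estimate the first term from $N$ ordinary enriched rollouts, and estimate the
second independently by applying Theorem~\ref{thm:main}(a) to $f_c$. The sum is
unbiased, costs $Nl$ additional draws, and has variance at most
\[
 \frac1N\,\E_q\big[\min(w,c)^2\norm f^2\big]+500\,\frac{H_c^2\kappa}N.
\]
The second term is the price of removing the truncation bias. It vanishes when
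no rewarded response has weight above $c$.

\section{Limits of Unbiased Correction}
\label{sec:lower}

Call an instance \emph{homogeneous with law $\nu$} if the token ratio has law
$\nu$ under $q$ at every prefix. Then $\kappa$ depends only on $\nu$ and $l$.
Call a corrector \emph{nonnegative} if it always returns a combination of
observed values of $f$ with nonnegative coefficients. SMC is nonnegative for
every resampling rule, particle order and guidance weight.

\begin{theorem}[Lower bounds]
\label{thm:lower}
Fix positive integers $l,N$, a bound $H>0$, and any finitely supported law $\nu$
on $(0,\infty)$ with mean $1$ and variance $v$. The following hold already for
binary rewards and a scalar parameter.
\begin{enumerate}
\item[(a)] If an unbiased corrector has $\E[T]\le Nl$ on homogeneous instances
with law $\nu$, then on one of them
\[
 \Var(\hat g)\ge\frac{H^2\kappa}{11N}.
\]
\item[(b)] If that corrector is also nonnegative, then on one of them
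\[
 \Var(\hat g)\ge\frac{H^2lv}{4N}.
\]
\item[(c)] Let $k=\lfloor lv/(e^2N)\rfloor$ and suppose $1\le k\le l$. If an
unbiased corrector has $T\le Nl$ on every run, then the supremum of its variance
over homogeneous instances with ratio variance $v$ is at least $H^2e^k/4$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:lower}. Part (a) matches
Theorem~\ref{thm:main}(b) for every $\nu$, $l$ and $N$. By
Proposition~\ref{prop:kappa}(iv), it also matches Theorem~\ref{thm:fixed} with
$K=\ku$ when $N\ge3\ku$. Part (b) shows that signed weights are necessary.
Part (c) shows that Theorem~\ref{thm:main}(b) would be false with a
deterministic budget, and that the exponential case of Theorem~\ref{thm:fixed}
cannot be removed.

\begin{example}[Product, sum and maximum]
Let every token ratio be $1/2$ or $3/2$ with equal probability under $q$, so
that $v=1/4$ and $\ku\le2$. The standard weight has second moment $(5/4)^l$.
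Every nonnegative unbiased corrector with $Nl$ draws has variance at least
$H^2l/(16N)$ on some such instance. Theorem~\ref{thm:fixed} gives $48H^2/N$ for
every length and every $N\ge6$. Unlike plain rejection sampling with threshold
$2$, this corrector always meets its budget, and it stays unbiased on instances
whose ratios exceed the threshold.
\end{example}

\section{Discussion and Related Work}

\textbf{Sequential Monte Carlo.}
The closest work is \citet{kim}, whose estimation problem and notation we adopt.
Variance bounds that are linear in the horizon for stable particle systems go
back at least to \citet{cerou}. The sensitivity of systematic resampling to
order, and rules that avoid it, are studied by \citet{douc} and \citet{gerber}.
For language models, \citet{golowich} bound the total variation error of SMC
guided by an imperfect value function, and add rejection sampling to avoid the
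horizon cost that SMC pays even with a perfect one. Their goal is approximate
sampling from a tilted policy, whereas ours is exactly unbiased estimation
without an upper bound on the ratios.

\medskip\noindent
\textbf{Rejection with an invalid threshold.}
\citet{block} and \citet{shin} analyze approximate rejection sampling for a
single draw, and \citet{jackpot} and \citet{li} use token-level rejection to
reduce policy mismatch in RL. Raising a threshold in response to observed
values appears in \citet{caffo} and \citet{misso}, where the bias disappears in
the limit. The signed rule of Section~\ref{sec:fixed} comes from particle
transport \citep{carter} and is known in rendering as weighted delta tracking
\citep{kutz}. Our additions there are the fixed-budget completion and the
variance bound in terms of $\ku$.

\medskip\noindent
\textbf{Debiasing.}
Equation~\eqref{eq:Z} is a randomly truncated telescoping sum in the sense of
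\citet{mcleish} and \citet{rhee}. \citet{deligiannidis} discuss this and other
ways to debias importance sampling. Our coupling builds on Poisson thinning
\citep{lewis} and the Poisson process view of rejection sampling
\citep{maddison}. The usual truncation level is independent of the samples.
Reaching level $j$ with probability $2^{-j}$ would then incur the same expected
cost at every level, and the total would diverge. The new ingredient in
Theorem~\ref{thm:main} is the leader rule, which keeps these inclusion
probabilities exact while skipping unneeded levels. \citet{jacob} establish
other limits on nonnegative unbiased estimation, and our proof of
Theorem~\ref{thm:lower}(b) is a one-sided form of the sequential
Cram\'er--Rao argument \citep{wolfowitz}.

\medskip\noindent
\textbf{Scope.}
Like \eqref{eq:source}, our results concern correctors whose tokens all come
from $q$. Sampling $\pi$ directly gives variance at most $H^2/N$, and our lower
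bounds do not cover methods that read whole next-token distributions. The
restriction is most natural when one token stands for a block of text or an
agent action. Optimality is proved for each homogeneous law, and a particular
inhomogeneous pair may be easier than its $\kappa$ suggests. Our correctors are
less parallel than SMC. As in \citet{kim}, $H$ may itself depend on $l$, and the
target is the REINFORCE gradient, without group normalization.

\section{Conclusion}

Enriched rollouts can be corrected without bias at a variance proportional to
the expected largest token ratio. This rate is optimal for every homogeneous
ratio law, and the additive growth of SMC is forced by its nonnegative weights.
Whether the gain survives the constants and the loss of parallelism in a real
training run remains to be tested.

\subsection*{AI use statement}
This manuscript, including its proofs, was produced by an AI system.

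\appendix

\section{Bounds on the Largest Ratio}
\label{app:kappa}

We prove Proposition~\ref{prop:kappa}. Write $\omega_t$ for the ratio of the
$t$-th token of a response. First,
$\kappa\ge\E_\pi[\omega_1]=\E_q[\omega_1^2]\ge1$. Next,
$\omega^*\le K+\sum_t(\omega_t-K)_+$ for every $K$, so
\begin{equation}
 \kappa\le K+\Lambda_K.
 \label{eq:kappa-tail}
\end{equation}
Taking $K=\ku$ gives $\kappa\le\frac98\ku$.

We have $\lambda_K(s)=\E_q[\omega(\omega-K)_+]$. For $K\ge2$ the integrand is at
most $(\omega-1)^2$, so $\Lambda_K\le lv$ in case (i). This and
\eqref{eq:kappa-tail} prove (i). The integrand is also at most
$\omega^pK^{2-p}$, so $\Lambda_K\le lMK^{2-p}$ in case (ii), which proves (ii).
In case (iii), $\Lambda_K=0$ for $K\ge M$.

In case (iv), the $\omega_t$ are i.i.d.\ under $\pi$. For $u\ge2\kappa$,
Markov's inequality gives $\p_\pi(\omega^*>u)\le1/2$, and hence
\[
 l\,\p_\pi(\omega_1>u)\le-l\log\p_\pi(\omega_1\le u)
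 =-\log\p_\pi(\omega^*\le u)\le2\,\p_\pi(\omega^*>u).
\]
Integrating over $u\ge K=\lceil16\kappa\rceil$ gives
$\Lambda_K\le2\kappa\le K/8$. \qed

\section{Signed Correction}
\label{app:signed}

The first two subsections prove Lemma~\ref{lem:round}. The remaining two prove
Theorems~\ref{thm:main} and~\ref{thm:fixed}.

\subsection{Mean Preservation}

\paragraph{The law of the arrows.}
Let $a$ have level $k$ at $s$. By \eqref{eq:arrow} and Poisson thinning, the
arrows from $s$ to $sa$ in layer $i\le k$ form a Poisson process with rate
$\pi(a\mid s)(K_i-K_{i-1})/K_k$, independently over $(s,a,i)$. Equivalently,
arrows from $s$ to $sa$ arrive at rate $\pi(a\mid s)$, and each then receives an
independent layer with
\begin{equation}
 \p(\text{layer}\le i)=2^{i-k},\qquad 0\le i\le k.
 \label{eq:layer}
\end{equation}
The prefix tree is finite. Levels are therefore bounded, and almost surely there
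are finitely many arrows in $[0,l]$, at distinct times. In particular, every
round ends. The paths $X^j$ do not depend on the layers of the arrows.

Let $X^\infty$ be the path that follows every arrow, with no time limit. At each
incomplete prefix it waits a unit exponential time and independently appends a
token from $\pi$. Its final response thus has law $\pi$ and is independent of its
completion time. Defining $Y_\infty$ from $X^\infty(l)$ as before, we obtain
\begin{equation}
 \E[Y_\infty]=c_l\,g,\qquad Y_j=Y_\infty\ \text{ for all $j$ at least the largest level.}
 \label{eq:Yinf}
\end{equation}

\paragraph{Alarms and leaders.}
Let $A_j$ be the event that pass $j$ has an alarm. For $j\ge1$, let $I_j$ be the
event that pass $j$ has a leader, and let $C_j$ be the event that it has a leader
of layer at most $j-1$. These events are defined whether or not the pass is run.
Put $G_j=C_1\cap\dots\cap C_j$, and let $G_0$ and $I_0$ be the sure event. We
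claim that, for $j\ge1$,
\begin{equation}
 C_j\subseteq A_{j-1}\subseteq I_{j-1},\qquad \{Y_j\ne Y_{j-1}\}\subseteq I_j.
 \label{eq:inclusions}
\end{equation}
The paths $X^j$ and $X^{j-1}$ agree until they meet an arrow of level exactly
$j$. Such an arrow has layer at most $j$, so the leader of pass $j$ then exists
and comes no later. This proves the last inclusion. It also shows that the leader
of pass $j$ is met by $X^{j-1}$. On $C_j$ this leader has level above $j-1$ and
layer at most $j-1$, so it is an alarm of pass $j-1$. Finally, an alarm of a pass
is a candidate for its leader, which gives the middle inclusion.

By \eqref{eq:inclusions}, stopping for lack of an alarm in pass $j$ happens only
when $C_{j+1}$ fails. Therefore
\begin{equation}
 \{J\ge j\}=G_j,\qquad\{L\ge j+1\}=G_j\cap A_j.
 \label{eq:JL}
\end{equation}

\paragraph{Exact inclusion probabilities.}
Let $\mathcal G_j$ be generated by the times, prefixes and tokens of all arrows,
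together with $\max(\text{layer},j)$ for each arrow. Then
$\mathcal G_0\supseteq\mathcal G_1\supseteq\cdots$. All paths, the events $A_j$
and $I_j$, and the identity of the leader of pass $j$ are
$\mathcal G_j$-measurable. The event $C_j$ is $\mathcal G_{j-1}$-measurable.

On $I_j$ the leader has some level $k\ge j$, and all that $\mathcal G_j$ reveals
about its layer is that it is at most $j$. By independence of the layers and
\eqref{eq:layer},
\[
 \p(C_j\mid\mathcal G_j)=\frac{2^{j-1-k}}{2^{j-k}}\one_{I_j}=\tfrac12\one_{I_j}.
\]
We deduce that
\begin{equation}
 \p(G_j\mid\mathcal G_j)=2^{-j}\one_{I_j}\qquad(j\ge0).
 \label{eq:key}
\end{equation}
This is trivial for $j=0$. If it holds for $j-1$, then the tower property and
$C_j\subseteq I_{j-1}$ give
\[
 \p(G_j\mid\mathcal G_j)
 =\E\big[\one_{C_j}\,\p(G_{j-1}\mid\mathcal G_{j-1})\,\big|\,\mathcal G_j\big]
 =2^{-(j-1)}\p(C_j\mid\mathcal G_j)=2^{-j}\one_{I_j}.
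\]

\paragraph{Telescoping.}
The difference $Y_j-Y_{j-1}$ is $\mathcal G_j$-measurable and vanishes outside
$I_j$. Hence \eqref{eq:key} gives
$\E[2^j\one_{G_j}(Y_j-Y_{j-1})]=\E[Y_j-Y_{j-1}]$. Summing the finitely many
nonzero terms, and using \eqref{eq:Z}, \eqref{eq:Yinf} and \eqref{eq:JL}, yields
$\E[Z]=\E[Y_\infty]/c_l=g$.

\subsection{Variance and Cost of One Round}

\paragraph{Tails of the stopping levels.}
Put $P_j=\p_\pi(\omega^*>K_j)$. Until they first meet an arrow of level above
$j$, the paths $X^j$, $X^{j+1}$ and $X^\infty$ coincide. On $A_j$, and also on
$I_{j+1}$, they do meet such an arrow, and $X^\infty$ follows it. Its final
response then has $\omega^*>K_j$. Both events therefore have probability at most
$P_j$. By \eqref{eq:JL}, \eqref{eq:key} and $A_j\in\mathcal G_j$,
\begin{equation}
 \p(J\ge j+1)\le2^{-j-1}P_j,\qquad\p(L\ge j+1)\le2^{-j}P_j.
 \label{eq:tails}
\end{equation}
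For $u>0$ we have $\sum_{j\ge0}\one\{u>2^j\}\le u$ and
$\sum_{j\ge0}2^j\one\{u>2^j\}\le2u$. Taking $u=\omega^*/K$ and averaging gives
\begin{equation}
 \sum_{j\ge0}P_j\le\frac\kappa K,\qquad\sum_{j\ge0}2^jP_j\le\frac{2\kappa}K.
 \label{eq:dyadic}
\end{equation}

\paragraph{Second moments.}
By \eqref{eq:Z}, $c_l\norm Z\le(2^{J+1}-1)H$. Since
$(2^{j+2}-1)^2-(2^{j+1}-1)^2\le12\cdot4^j$, equations \eqref{eq:tails} and
\eqref{eq:dyadic} give
\[
 \E\big[(2^{J+1}-1)^2\big]\le1+12\sum_{j\ge0}4^j\,\p(J\ge j+1)\le1+\frac{12\kappa}K.
\]
The median of a gamma distribution lies below its mean \citep{chenrubin}, so
$c_l\ge1/2$. This proves the bound on $\E\norm Z^2$. In the same way,
\[
 \E[4^L]=1+3\sum_{j\ge0}4^j\,\p(L\ge j+1)\le1+\frac{6\kappa}K,
\]
which is the bound on $\E[K_L^2]$.

\paragraph{Counting draws.}
We use the Mecke equation \citep[Theorem~4.1]{last}: for a Poisson process $\Pi$
with $\sigma$-finite intensity $\mu$ and measurable $h\ge0$,
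\[
 \E\sum_{\zeta\in\Pi}h(\zeta,\Pi)=\int\E\,h(\zeta,\Pi+\delta_\zeta)\,\mu(d\zeta).
\]
Let $\Pi$ be the process of marked ticks, and let $h$ indicate that pass $j$ is
run and is the first pass to examine $\zeta$. Suppose $\zeta$ has time $t\le l$,
prefix $s$ and layer $i\le j$, and that $h(\zeta,\Pi+\delta_\zeta)=1$. Deleting
$\zeta$ does not change passes $0,\dots,j-1$, which did not examine it, and those
passes determine whether $L\ge j$. Deleting $\zeta$ does not change $X^j(t-)$
either. The expected number of draws made in pass $j$ is thus at most
\[
 \sum_{i\le j}(K_i-K_{i-1})\int_0^l\sum_s\p\big(L\ge j,\ X^j(t-)=s\big)\,dt
 \le lK_j\,\p(L\ge j).
\]
So $\E[T_{\mathrm{rd}}]\le l\,\E\sum_{j\le L}K_j$. This is at most
$2l\,\E[K_L]$. By \eqref{eq:tails} and \eqref{eq:dyadic} it is also at most
$l(K+2K\sum_jP_j)\le l(K+2\kappa)$. Lemma~\ref{lem:round} follows. \qed

\subsection{Combining Rounds}

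\paragraph{With a known bound.}
For Theorem~\ref{thm:main}(b), take $K=4\bar\kappa$. If $\kappa\le\bar\kappa$,
Lemma~\ref{lem:round} gives $\E\norm Z^2\le16H^2$ and
$\E[T_{\mathrm{rd}}]\le6l\bar\kappa$. Run a Poisson number of independent rounds
with mean $\alpha=N/(6\bar\kappa)$, and return the sum of their outputs divided
by $\alpha$. The mean is $g$ on every instance. When $\kappa\le\bar\kappa$, the
expected number of draws is at most $Nl$, and the variance is
$\E\norm Z^2/\alpha\le96H^2\bar\kappa/N$.

\paragraph{Without a known bound.}
For part (a), let $n=N/8$. Round $r$ uses fresh randomness and a scale $b_r$.
Write $Z_r$ for its output and $u_r$ for its highest threshold $K_L$. Set
\[
 b_1=\min(1,n),\qquad
 b_{r+1}=\min\big\{\max(1,u_r/2),\ n-b_1-\dots-b_r\big\}.
\]
Stop when the scales sum to $n$, and return $\hat g=n^{-1}\sum_rb_rZ_r$. Every
scale except the last is at least $1$, so there are at most $\lceil n\rceil$
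rounds. All sums over $r$ range over the rounds that are run.

Each $b_r$ is determined before round $r$, and $\sum_rb_r=n$. Hence
$\hat g-g=n^{-1}\sum_rb_r(Z_r-g)$ is a sum of boundedly many martingale
differences. It follows that $\E[\hat g]=g$. With $Q=\E\sum_rb_r^2\le n^2$,
Lemma~\ref{lem:round} gives
\begin{equation}
 \Var(\hat g)\le\frac{4H^2}{n^2}\,(Q+12\kappa n).
 \label{eq:varQ}
\end{equation}

\paragraph{Controlling the scales.}
Let $S=\E\sum_ru_r^2$. Lemma~\ref{lem:round} gives $S\le Q+6\kappa n$. We also
have $b_1^2\le b_1$, and $b_{r+1}^2\le b_{r+1}+u_r^2/4$ because either
$b_{r+1}\le1$ or $b_{r+1}\le u_r/2$. Thus $Q\le n+S/4$. Solving the two
inequalities and using $\kappa\ge1$,
\[
 Q\le\tfrac43n+2\kappa n\le\tfrac{10}3\kappa n,\qquad S\le\tfrac{28}3\kappa n.
\]
Substituting into \eqref{eq:varQ} gives
$\Var(\hat g)\le184H^2\kappa/(3n)\le500H^2\kappa/N$.

For every round except the last two, $u_r\le2b_{r+1}$. The last two values of
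$u_r$ sum to at most $(2\sum_ru_r^2)^{1/2}$. By Lemma~\ref{lem:round} and
Jensen's inequality,
\[
 \E[T]\le2l\,\E\sum_ru_r\le2l\big(2n+\sqrt{2S}\big)
 \le l\Big(\frac N2+2\sqrt{7\kappa N/3}\Big)
 \le l\Big(\frac N2+4\sqrt{\kappa N}\Big).
\]
This proves Theorem~\ref{thm:main}. \qed

\subsection{Mean and Variance under a Fixed Budget}
\label{app:fixed}

\paragraph{Mean preservation.}
Let $m(s)=\E_\pi[f(x)\mid x\text{ extends }s]$, so that
$\E_q[\omega(a\mid s)m(sa)]=m(s)$. After a first-phase step from $(s,W)$, the
conditional mean of $Wm(s)$ is
\[
 W\,\E_q\big[z\,m(sa)+(1-z)\,m(s)\big]=Wm(s).
\]
After a second-phase step with candidates $a_1,\dots,a_K$, it is
$W\,\E[K^{-1}\sum_i\omega(a_i\mid s)m(sa_i)]=Wm(s)$. A run has boundedly many
steps and ends at a complete response, so its output has mean $g$. This holds
for every $K$ and every instance.

If $N<3K$, each token multiplies the conditional second moment of $W$ by at most
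$1+v/N$, which proves the second claim of Theorem~\ref{thm:fixed}. From now on
let $N\ge3K$ and $K\ge\ku$.

\paragraph{A potential for the squared weight.}
Put $\delta(s)=\lambda_K(s)/K$. Let $D(s)$ be the maximum of
$\sum_{t=|s|}^{l-1}\delta(x_{1:t})$ over responses $x$ extending $s$. Then
$0\le D\le1/8$ and $D(sa)\le D(s)-\delta(s)$, so also $\delta\le1/8$. Define
\[
 \Phi=W^2e^{5D(s)},\qquad\Psi=2^{\,l-|s|}\,\Phi .
\]
Both equal $W^2$ at a complete response, and initially $\Phi\le e^{5/8}$.

In a first-phase step, given $a$, the probability of appending times the squared
multiplier is $z\gamma=z+2z(z-1)_+$. For staying it is
$|1-z|\gamma=1-z+2z(z-1)_+$. Now $\E_q[z]=1/K$ and
$\E_q[z(z-1)_+]=\delta/K$, where $\delta=\delta(s)$. The two quantities therefore
have means
\[
 \frac{1+2\delta}K\qquad\text{and}\qquad1-\beta,\qquad\text{where }
 \beta=\frac{1-2\delta}K\ge\frac3{4K}.
\]
For $\delta\le1/8$ we have
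$\log\frac{1+2\delta}{1-2\delta}\le\frac{4\delta}{1-4\delta^2}\le5\delta$.
So appending contributes at most $\beta\Phi$ to the conditional mean of the next
value of $\Phi$, and staying contributes $(1-\beta)\Phi$.

\paragraph{Accounting for both phases.}
It follows that $\Phi$ is a supermartingale in the first phase. Runs that finish
in that phase contribute at most $e^{5/8}$ to the final $\E[W^2]$.

It also follows that each first-phase step at an incomplete prefix multiplies the
conditional mean of $\Psi$ by at most $1-\beta/2\le e^{-3/(8K)}$. After $2Kl$
steps,
\[
 \E\big[\Psi\,\one\{s\text{ is incomplete}\}\big]\le e^{5/8}\,2^le^{-3l/4}\le e^{5/8}.
\]
In the second phase, $\E_q[\omega^2]=\E_\pi[\omega]\le K+\lambda_K(s)$. The
average of $K$ ratios thus has second moment at most $2+\delta\le2e^{5\delta}$,
and $\Psi$ is a supermartingale. Runs that enter this phase also contribute at
most $e^{5/8}$.

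Altogether $\E[W^2]\le2e^{5/8}<4$, so one run has variance at most $4H^2$.
Averaging $\lfloor N/(3K)\rfloor\ge N/(6K)$ runs proves
Theorem~\ref{thm:fixed}. \qed

\section{Lower Bounds}
\label{app:lower}

\paragraph{Shared construction.}
In each instance below, the tokens are i.i.d.\ under both policies. A token
consists of a \emph{symbol} $a$ and an independent fair \emph{sign}, so its ratio
$\omega(a)=\pi(a)/q(a)$ depends only on the symbol. Any law $\nu$ is realized by
taking one symbol for each atom. Let $\sigma(x)$ be the last sign of $x$. A scalar
parameter tilts this sign under the base policy in proportion to
$e^{H\theta\sigma(x)}$, and we evaluate at $\theta=0$. Then
$f(x)=HR(x)\sigma(x)$, so $|f|\le H$ for binary rewards. We may assume that the
corrector has finite variance on the instances for which a bound is claimed.

\subsection{The Largest Ratio Is Necessary}

\paragraph{The instances.}
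Splitting a symbol into copies with the same ratio preserves $\nu$. Given
$\eta>0$, we may therefore assume that every symbol has $\pi(a)\le\eta$, and that
some set $A$ of symbols has $\pi(A)=1/l$ and ratios at least as large as all
ratios outside $A$. Put
\[
 I=\sum_{a\in A}\pi(a)\omega(a)=\E_q[\omega^2\one_A].
\]
Applying \eqref{eq:kappa-tail} with $K$ equal to the least ratio in $A$ gives
$\kappa\le K+l(I-K/l)=lI$.

Let $\mathcal Y$ be the set of symbol strings of length at most $l$ whose last
symbol is their only symbol in $A$. Write $\omega_y$ for the ratio of the last
symbol of $y\in\mathcal Y$. Choose independent fair signs $\xi_y$. A response has
reward $1$ exactly when its symbols begin with some $y\in\mathcal Y$ and
$\sigma(x)=\xi_y$. Such a $y$ is unique, so
\[
 g_\xi=\frac H2\sum_{y\in\mathcal Y}\pi(y)\xi_y,\qquad
 \E[g_\xi^2]=\frac{H^2}4\sum_y\pi(y)^2\le\frac{H^2\eta}4.
\]
Expectations in this subsection include the average over $\xi$.

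\paragraph{A test statistic.}
Let $S_y$ be the event that some draw produces a prefix with symbols $y$. Before
the first such draw, nothing seen by the corrector depends on $\xi_y$. Define
$V=\sum_y\omega_y\xi_y\one_{S_y}$.

Flipping $\xi_y$ preserves $S_y$, and outside $S_y$ it preserves the output.
Together with unbiasedness for each $\xi$, this gives
$\E[\hat g\,\xi_y\one_{S_y}]=\E[\hat g\,\xi_y]=H\pi(y)/2$. Hence
\[
 \E[\hat gV]=\frac H2\sum_y\pi(y)\omega_y
 =\frac{HI}2\sum_{t=0}^{l-1}\Big(1-\frac1l\Big)^t\ge\frac H2(1-e^{-1})\,lI.
\]
For $y\ne y'$, the event that both are produced, with $y$ first appearing after
$y'$, is preserved by flipping $\xi_y$. The cross terms of $V^2$ therefore have
mean zero. By Wald's identity,
\[
 \E[V^2]=\sum_y\omega_y^2\,\p(S_y)
 \le\E\sum_{i=1}^T\omega(a_i)^2\one\{a_i\in A\}=I\,\E[T]\le INl,
\]
where $a_i$ is the symbol of the $i$-th draw. Cauchy--Schwarz now bounds the
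average variance by
\[
 \E[\hat g^2]-\E[g_\xi^2]\ge\frac{(1-e^{-1})^2}4\,\frac{H^2lI}N-\frac{H^2\eta}4.
\]
Since $lI\ge\kappa$ and $(1-e^{-1})^2/4>1/11$, a small enough $\eta$ proves
Theorem~\ref{thm:lower}(a) for some $\xi$. \qed

\subsection{Nonnegative Weights Accumulate Additively}

\paragraph{The instance and its perturbation.}
Assume $v>0$. Realize $\nu$ as above, and add a spare symbol $\star$ of
probability zero. Give reward $1$ exactly when $\sigma(x)=1$ and $x$ contains no
$\star$. Then $f\ge0$, so $\hat g\ge0$, and $g=H/2$. For small
$\epsilon,\eta>0$, define a second instance with the same rewards by
\[
 q'(a)=(1-\eta)\,q(a)\big(1-\epsilon(\omega(a)-1)\big),\qquad
 \pi'(a)=\omega(a)q'(a)\qquad(a\ne\star).
\]
These probabilities sum to $1-\eta$ and $(1-\eta)(1-\epsilon v)$, respectively.
Assign the remaining mass of each policy to $\star$. The gradient of the second
instance is $g\,(1-\eta)^l(1-\epsilon v)^l$.

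\paragraph{A one-sided change of measure.}
A run that never draws $\star$ observes the same ratios and values of $f$ in both
instances. Its likelihood ratio is $(1-\eta)^T\mathcal L_\epsilon$, where
$\mathcal L_\epsilon=\prod_{i\le T}(1-\epsilon(\omega(a_i)-1))$. All other runs
have nonnegative output. Unbiasedness on the second instance, followed by
monotone convergence as $\eta\downarrow0$, gives
\begin{equation}
 \E[\hat g\,\mathcal L_\epsilon]\le g\,(1-\epsilon v)^l.
 \label{eq:onesided}
\end{equation}
Here and below the expectation is for the first instance.

\paragraph{Differentiating at zero.}
Let $V=\sum_{i\le T}(\omega(a_i)-1)$. Wald's identities give $\E[V]=0$ and
$\E[V^2]=v\,\E[T]$. The ratios are bounded, so there is a constant $C$ with
$-\log\mathcal L_\epsilon\le\epsilon V+C\epsilon^2T$ for all small $\epsilon$.
Since $1-\mathcal L_\epsilon\le\min(1,-\log\mathcal L_\epsilon)$,
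\[
 \frac{1-\mathcal L_\epsilon}\epsilon\le|V|+\min(1/\epsilon,\ C\epsilon T)\le|V|+\sqrt{CT}.
\]
The right side is square integrable, and the left side tends to $V$ as
$\epsilon\downarrow0$. The reverse Fatou lemma and \eqref{eq:onesided} yield
\[
 \E[\hat gV]\ge\limsup_{\epsilon\downarrow0}
 \E\Big[\hat g\,\frac{1-\mathcal L_\epsilon}\epsilon\Big]\ge g\,lv.
\]
As $\E[V]=0$, Cauchy--Schwarz gives
$\Var(\hat g)\ge(glv)^2/(v\,\E[T])\ge H^2lv/(4N)$. This is
Theorem~\ref{thm:lower}(b). \qed

\subsection{Small Fixed Budgets Force Exponential Variance}

Use two symbols. The \emph{rare} symbol has probability $\epsilon$ under $q$ and
probability $\delta=\epsilon+\sqrt{v\epsilon(1-\epsilon)}$ under $\pi$, with
$\epsilon$ small. The ratio variance is then $v$. For $\xi\in\{-1,1\}$, give
reward $1$ exactly when the response has at least $k$ rare symbols and
$\sigma(x)=\xi$. The gradient is $g_\xi=\xi HP/2$, where
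$P=\p(\operatorname{Bin}(l,\delta)\ge k)$.

Run the corrector on both instances with the same internal randomness and the
same i.i.d.\ list of $Nl$ tokens as the results of its draws. Let $F$ be the event
that the list contains at least $k$ rare symbols, so
$\p(F)\le\binom{Nl}k\epsilon^k$. Outside $F$, no rewarded response is produced and
the two outputs agree. Unbiasedness gives
\[
 HP=\E\big[(\hat g_{1}-\hat g_{-1})\one_F\big]
 \le2\Big(\p(F)\max_\xi\E[\hat g_\xi^2]\Big)^{1/2}.
\]
As $\epsilon\downarrow0$, we have $P\sim\binom lk\delta^k$,
$\delta^2/\epsilon\to v$ and $g_\xi\to0$. The supremum of the variance is
therefore at least
\[
 \frac{H^2}4\,\frac{\binom lk^2v^k}{\binom{Nl}k}
 \ge\frac{H^2}4\Big(\frac{lv}{eNk}\Big)^k\ge\frac{H^2}4\,e^k,
\]
using $\binom lk\ge(l/k)^k$ and $\binom{Nl}k\le(eNl/k)^k$. This proves
Theorem~\ref{thm:lower}(c). \qed

\end{document}
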